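\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\Icl}{I_{cl}}
\newcommand{\Icr}{I_{cr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Multiplicative Reweighting for Robust Regression\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative reweighting (MR) alternates gradient steps with an update that discounts each example by its cumulative loss. The work that introduced it proves robustness for 1d inputs with corrupted labels. We analyze MR for linear least squares in dimension $d$, when an adversary replaces a $\sigma$ fraction of the $N$ examples, inputs included. We prove that a step size warm-up of polylogarithmic length, with a tiny Gaussian perturbation, makes the weights keep the sharpness below a constant over the step size, on every dataset.

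Suppose that the clean inputs are centered and satisfy a small-ball condition, that their unknown covariance has condition number $\kappa\le c/\sigma$, and that the noise is independent with second moment at most $s^2$. Then, with probability $0.9$, MR attains prediction error $O(s\sqrt{\kappa\sigma})$ from $O(d\log d/\sigma)$ samples in $\tilde O(\kappa)$ steps. Finishing with clipped SGD reduces the total time to $\tilde O(Nd)$. Earlier fast algorithms with this error took time $\tilde O(Nd\sqrt\kappa/\sigma)$ and used either quadratically many samples in $d$, or Gaussian inputs and $\tilde O(d/\sigma^4)$ samples. Large steps are essential: with stable steps and a small perturbation, one poisoned example defeats MR.
\end{abstract}

\section{Introduction}

Training data are often collected from sources that nobody has checked. A cheap and popular remedy is to trust an example less when its loss is high. Bar, Koren and Giryes \cite{bkg} gave this idea a clean form. They treat the examples as experts and weight them by the multiplicative weights (MW) rule \cite{lw}, while gradient descent (GD) minimizes the weighted loss. Their motivation was that MW tolerates adversarial corruption in prediction with expert advice \cite{amir}. They call the method multiplicative reweighting (MR), and prove that it removes label noise in two 1d examples.

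We ask whether MR inherits the adversarial robustness that motivated it: in high dimension, and against an adversary who also chooses the inputs. There is good reason to expect that it does not. A poisoned example with high leverage pulls the model toward itself and ends up with a \emph{lower} loss than the clean examples. For this reason, algorithms with dimension-free guarantees compute spectral information about the inputs or the gradients \cite{dkklms,sever,jlst}, whereas MR sees only losses.

For linear least squares, the answer depends on the step size. With stable steps the objection is correct. Once the step size is too large for the weighted Hessian, however, GD oscillates along the sharp directions. The examples that create those directions suffer large losses, and MW discounts them. We prove that this feedback works for arbitrary data and acts on all the sharpest directions at once, in a polylogarithmic number of steps. The schedule is fixed in advance. There are no restarts, and no eigenvalue is ever estimated.

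This leads to new bounds for robust regression, which Table~\ref{tab} compares with earlier ones. Let $\sigma$ be the corrupted fraction, $\kappa$ the condition number of the unknown input covariance, and $s$ the noise level. Jambulapati et al.\ \cite{jlst} obtained error $O(s\sqrt{\kappa\sigma})$ for $\kappa\sigma\lesssim1$ with a fast algorithm, using quadratically many samples in $d$. They asked whether this cost is necessary. Adil et al.\ \cite{abcs} recently reduced it to $\tilde O(d/\sigma^4)$ for Gaussian inputs. We show that $O(d\log d/\sigma)$ samples suffice for all inputs with a small-ball property, provided that the noise is conditionally symmetric, or is independent of centered inputs (Corollary~\ref{cor:main}). MR alone needs $\tilde O(\kappa)$ passes over the data. If it is followed by clipped stochastic gradient descent (SGD), the running time is $\tilde O(Nd)$, with no polynomial factor in $\kappa$ or $1/\sigma$.

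\begin{table}[t]
\centering\small
\caption{Fast algorithms for regression with unknown covariance and a $\sigma$ fraction of replaced examples. Samples and time omit logarithmic factors. The last two rows use the noise condition in \eqref{eq:model}. Hypercontractivity implies the small-ball property by the Paley--Zygmund inequality.}\label{tab}
\begin{tabular}{llllll}
\toprule
Method & Inputs & Samples & Time & Error & Regime\\\midrule
\cite{cat} & hypercontractive & $d/\sigma$ & $Nd\kappa/\sigma^6$ & $s\kappa\sqrt\sigma$ & $\kappa^2\sigma\lesssim1$\\
\cite{jlst} & hypercontractive & $d/\sigma$ & $Nd\sqrt\kappa$ & $s\kappa\sqrt\sigma$ & $\kappa^2\sigma\lesssim1$\\
\cite{jlst} & hypercontractive & $d^2/\sigma^3+d/\sigma^4$ & $Nd\sqrt\kappa/\sigma$ & $s\sqrt{\kappa\sigma}$ & $\kappa\sigma\lesssim1$\\
\cite{abcs} & Gaussian & $d/\sigma^4$ & $Nd\sqrt\kappa/\sigma$ & $s\sqrt{\kappa\sigma}$ & $\kappa\sigma\lesssim1$\\\midrule
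MR & small-ball & $d/\sigma$ & $Nd\kappa$ & $s\sqrt{\kappa\sigma}$ & $\kappa\sigma\lesssim1$\\
MR + SGD & small-ball & $d/\sigma$ & $Nd$ & $s\sqrt{\kappa\sigma}$ & $\kappa\sigma\lesssim1$\\
\bottomrule
\end{tabular}
\end{table}

All our results concern the squared loss and models that are linear in their parameters. This includes the last layer of a network with fixed features, but not the training of its hidden layers.

\section{Related Work}

{\bf Loss weighting.} Hard thresholding, reweighted least squares and trimmed loss minimization have guarantees under corrupted labels \cite{bjk,mukhoty,shen}. When the inputs are corrupted as well, trimmed estimators have been analyzed after a separate filtering of the inputs \cite{pjl,awasthi}. Attacks that evade loss-based sanitization appear in \cite{koh}.

{\bf Robust regression.} Spectral filtering was introduced in \cite{dkklms} and adapted to optimization in \cite{sever}. Fast filters use matrix multiplicative weights \cite{dhl} or the trace of a high power of the covariance \cite{dkklt}. We borrow this trace potential, together with a trace inequality from \cite{jlt}. Those algorithms compute their scores for a fixed matrix. In MR the matrix changes at every step, in response to the very vector that probes it. Handling this is our main technical task.

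Pensia, Jog and Loh \cite{pjl} proposed filtering the inputs and then minimizing the Huber loss, and analyzed this for well-conditioned covariance. Our SGD variant follows their plan, and its analysis would apply to an explicit filter too. The small-ball condition is from \cite{km}. The error $s\sqrt{\kappa\sigma}$ matches a statistical query lower bound \cite{abcs}, which extends \cite{dks}: even for Gaussian inputs, an efficient statistical query algorithm with error of smaller order needs $d^2/(\sqrt\kappa\,e^{O(1/\sigma)})$ samples.

{\bf Edge of stability.} GD on networks often drives the sharpness to $2/\alpha$, where $\alpha$ is the step size \cite{cohen}. It stays there because oscillations move the parameters to flatter regions \cite{damian}, and warm-up has a related effect \cite{gilmer}. Rosenfeld and Risteski \cite{rr} observed that small groups of outliers have oscillating losses in this regime. In our setting the Hessian does not depend on the parameters, so only the weights can restore stability. We use noise to expose unstable directions, as in \cite{jin}. Lemma~\ref{lem:growth} is in the spirit of the small-gain theorem \cite{zames}.

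\section{Training with Multiplicative Reweighting}

We are given $x_i\in\R^d$ and $y_i\in\R$ for $1\le i\le N$. The residuals are $r_i(\theta)=\ip{x_i,\theta}-y_i$ and the losses are $\ell_i=\frac12r_i^2$. We write
\[
\beta=\max_i\norm{x_i}^2,\qquad Y^2=\frac1N\sum_iy_i^2,\qquad \norm{v}_\Sigma^2=v^\top\Sigma v .
\]

\begin{algorithm}[t]
\caption{MR with Gradient Descent and Warm-up}\label{alg:mr}
\begin{algorithmic}
\STATE {\bfseries Input:} data $x_i,y_i$, GD step sizes $\alpha_t$, MW step sizes $\eta_t$, perturbation level $\tau$.
\STATE {\bfseries Initialize:} $\theta_0=0$.
\FOR{$t=0$ {\bfseries to} $T$}
\STATE {\bfseries MW:} $w_{t,i}=\frac1N\exp\big(-\sum_{j\le t}\eta_j\ell_i(\theta_j)\big)$
\STATE {\bfseries GD:} $\theta_{t+1}=\theta_t-\alpha_t\big(\sum_iw_{t,i}\nabla\ell_i(\theta_t)+\tau z_t\big)$, with a fresh $z_t\sim\mathcal N(0,I)$
\ENDFOR
\STATE {\bfseries Output:} $\bar\theta=\sum_{t\le T}\eta_t\theta_t/\sum_{t\le T}\eta_t$.
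\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mr} is the full-batch method of \cite{bkg} without a cap on the weights. We let the step sizes vary, add a perturbation, and average the iterates. We also leave the weights unnormalized, which amounts to multiplying the GD step size by $\sum_iw_{t,i}$. Each step costs $O(Nd)$ arithmetic operations. The weighted gradient and Hessian are
\[
g_t=\sum_iw_{t,i}\,r_i(\theta_t)\,x_i,\qquad H_t=\sum_iw_{t,i}\,x_ix_i^\top .
\]
We call $\norm{H_t}$ the sharpness. A step is \emph{stable} if $\alpha_t\norm{H_t}\le2$. Weights never increase, so $H_{t+1}\preceq H_t$.

The warm-up has a target step size $\alpha$ and an integer parameter $L$. It consists of $L$ stages of $S=800L^5$ steps, and the step size doubles after each stage:
\begin{equation}\label{eq:warm}
\alpha_t=\alpha\,2^{\min\{\lfloor t/S\rfloor-L,\,0\}},\qquad \eta_t=\eta_0\ \text{ for }t\le T_0:=LS .
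\end{equation}

\section{Theoretical Analysis}

We first control the sharpness on arbitrary data. We then show that the weight removed in the process is small when most examples are clean, and derive the regression guarantees. Finally, we return to the 1d case to see why stable steps fail. The proofs appear in Appendix~\ref{app}.

\subsection{Self-stabilization}

Throughout this subsection, $L\ge2$ and $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:L}
\alpha\beta\le2^L,\qquad \beta\le8^L\eta_0\tau^2,\qquad 2d\le2^L\delta .
\end{equation}
Thus $L$ needs to be only logarithmic in all the parameters.

A \emph{window} is a run of $L$ consecutive steps inside one stage, with step size $a$. We condition on the past and renumber time so that the window starts at $\theta_0,w_0$ and ends at $\theta_L,w_L$. For the analysis, we define $\theta_{L+1}$ by one more step of size $a$. Let $k=a\norm{H_0}$.

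If the weights were frozen and $k\ge2$, perturbations would grow by a factor of at most $k-1$ per step. The feedback through the weights can be as large as $H_0$ itself, so one might fear a faster rate. For large $k$, the rate does not increase at all.

\begin{lemma}[growth of perturbations]\label{lem:growth}
Suppose that $k\ge20$, and fix $z_1,\dots,z_L$. For $1\le t\le L+1$, the map $\theta_1\mapsto\theta_t$ is $(k-1)^{t-1}$-Lipschitz.
\end{lemma}

The exact base $k-1$ matters. It implies that no other direction can outgrow a near-top eigenvector by more than a constant factor during a window. The iterates cannot keep growing along such a vector, since MW bounds the gradients. The weights must therefore change along it.

\begin{lemma}[every sharpest direction loses weight]\label{lem:window}
Suppose that $k\ge20$. If $v$ is a unit eigenvector of $H_0$ with eigenvalue at least $(1-\frac1{2L})\norm{H_0}$, then
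\[
\E\big[v^\top(H_0-H_L)v\big]\ge\frac{\norm{H_0}}{196L^2}.
\]
\end{lemma}

The lemma holds for each such $v$, although MR maintains a single vector $\theta_t$. This is why the warm-up length is only polylogarithmic in $d$.

\begin{theorem}[self-stabilization]\label{thm:stab}
For any data and any $\eta_t\ge0$ after time $T_0$, Algorithm~\ref{alg:mr} with \eqref{eq:warm} and \eqref{eq:L} satisfies, with probability at least $1-\delta$,
\[
\alpha_t\norm{H_t}\le40\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\subsection{Guarantees with Poisoned Data}

We start from deterministic conditions, which constrain only the clean examples.

\begin{definition}\label{def:reg}
Let $\sigma\ge1/N$ and $s,\nu>0$. The data are $(\sigma,\kappa,\Lambda,s,\nu)$-regular if there are a vector $\ts$, a matrix $\frac\Lambda\kappa I\preceq\Sigma\preceq\Lambda I$ and a set $\Icl$ of at least $(1-\sigma)N$ indices such that, with $\xi_i=y_i-\ip{x_i,\ts}$:
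\begin{enumerate}
\item[(R1)] $\frac1N\sum_{\Icl}x_ix_i^\top\preceq\Sigma$, \ $\frac1N\sum_{\Icl}\xi_i^2\le s^2$, and $\frac1N\sum_{\Icl}\xi_i^2x_ix_i^\top\preceq s^2\Sigma$;
\item[(R2)] for every $v$, at least $2\nu N$ indices $i\in\Icl$ have $|\ip{x_i,v}|\ge\nu\norm v_\Sigma$;
\item[(R3)] $\norm{\frac1N\sum_{i\in\Icl,\,|\xi_i|\le u}\xi_ix_i}_{\Sigma^{-1}}\le s\sqrt\sigma$ for every $u\ge0$.
\end{enumerate}
We denote the complement of $\Icl$ by $\Icr$.
\end{definition}

From here on, $c$ and $C$ denote small and large positive constants that depend only on $\nu$. We run the warm-up with
\begin{equation}\label{eq:par}
\alpha=\frac1{4\Lambda},\qquad \eta_0=\frac{2^{-L}}{s^2},\qquad \tau^2=2^{-L}s^2\Lambda,\qquad
L\ge C\log\Big(2Nd\big(1+\tfrac\beta\Lambda\big)\big(1+\tfrac Ys\big)\Big).
\end{equation}
For $t\ge T_0$ we set $\eta_{t+1}=(1+\gamma)\eta_t$, where $\gamma=\nu^3/(16\kappa)$. We stop at the last $T$ with $\sum_{t\le T}\eta_t\le c/s^2$. The algorithm thus uses $\kappa,\Lambda,s,\nu$, but not $\Sigma$ or $\sigma$.

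The adversary cannot exploit the dependence of $L$ on $\beta$ and $Y$. By (R1), clean examples have $\norm{x_i}^2\le N\Lambda$ and $|y_i|\le\sqrt N(\norm{\ts}_\Sigma+s)$. Given a bound $\rho\ge\norm{\ts}_\Sigma$, we may replace all examples that violate the resulting limits by $(0,0)$. Then we can take $L=O(\log(2Nd(1+\rho/s)))$.

\begin{lemma}[warm-up spares the clean examples]\label{lem:safe}
For regular data with $\kappa\sigma\le c$, with probability at least $0.98$,
\[
\norm{H_{T_0}}\le160\Lambda\qquad\text{and}\qquad\sum_{i\in\Icl}\Big(\frac1N-w_{T_0,i}\Big)\le C\sigma .
\]
\end{lemma}

The reason is that MW gives each example a finite budget of weighted loss. With the sharpness under control, the corrupted examples must spend this budget in order to move the model. The same argument bounds the final error.

\begin{theorem}[robustness of MR]\label{thm:mr}
For regular data with $\kappa\sigma\le c$, Algorithm~\ref{alg:mr} with the schedule above makes $O(L^6+\kappa L)$ steps. With probability at least $0.98$, its output satisfies
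\[
\norm{\bar\theta-\ts}_\Sigma\le Cs\sqrt{\kappa\sigma}.
\]
\end{theorem}

If the clean labels are exact, then $s$ can be any positive number. MR then reaches any accuracy in a number of steps that is polylogarithmic in that accuracy.

The term $\kappa L$ is the usual cost of GD. To remove it, we freeze the weights after the warm-up and switch to Algorithm~\ref{alg:sgd}, where $\clip_b(r)=\max\{-b,\min\{b,r\}\}$.

\begin{algorithm}[t]
\caption{MR Warm-up Followed by Clipped SGD}\label{alg:sgd}
\begin{algorithmic}
\STATE {\bfseries Warm-up:} run Algorithm~\ref{alg:mr} until time $T_0$, and let $w=w_{T_0}$.
\STATE {\bfseries Initialize:} $\theta=0$, $K=\lceil CL\rceil$, $\alpha'=\kappa/(K\Lambda N)$.
\FOR{$j=1$ {\bfseries to} $2L$}
\STATE {\bfseries Clipping level:} $b=3s\nu^{-1/2}\max\{2^{L-j},1\}$
\STATE {\bfseries SGD:} $K^2N$ times, draw $i$ uniformly and set $\theta\gets\theta-\alpha'Nw_i\clip_b(r_i(\theta))\,x_i$
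\STATE {\bfseries Average:} replace $\theta$ by the mean of the $K^2N$ points at which these steps started
\ENDFOR
\STATE {\bfseries Output:} $\bar\theta=\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[nearly linear time]\label{thm:sgd}
For regular data with $\kappa\sigma\le c$ and $N\ge d/\sigma$, Algorithm~\ref{alg:sgd} uses $O(NdL^6)$ arithmetic operations. With probability at least $0.97$, its output satisfies $\norm{\bar\theta-\ts}_\Sigma\le Cs\sqrt{\kappa\sigma}$.
\end{theorem}

{\bf Random samples.} Let $y=\ip{x,\ts}+\xi$ and $\Sigma=\E xx^\top$, where $\frac\Lambda\kappa I\preceq\Sigma\preceq\Lambda I$. Assume that
\begin{equation}\label{eq:model}
\mathbb P\big(|\ip{x,v}|\ge\nu\norm v_\Sigma\big)\ge\nu\ \text{ for all }v,\qquad \E[\xi^2\mid x]\le s^2,\qquad \E[\xi x\mid\xi^2]=0 .
\end{equation}
The last condition holds if $x$ is centered and independent of $\xi$, which is the model of \cite{abcs}. It also holds if $\xi$ is symmetric given $x$. No moment above the second is required.

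\begin{lemma}\label{lem:reg}
Let $\sigma\le c$, and draw $N\ge Cd\log(2d)/\sigma$ independent examples satisfying \eqref{eq:model}. With probability at least $0.95$, every dataset obtained by replacing at most $\sigma N$ of them is $(3\sigma,\kappa,4\Lambda,Cs,\nu/4)$-regular, with the vector $\ts$ and the matrix $4\Sigma$.
\end{lemma}

Combining the lemma with the two theorems gives our main result.

\begin{corollary}[robust regression]\label{cor:main}
Assume \eqref{eq:model}, $\kappa\sigma\le c$ and $N\ge Cd\log(2d)/\sigma$. Let an adversary inspect the sample and replace any $\sigma N$ examples, without seeing the random choices of the algorithm. Run Algorithm~\ref{alg:mr} or Algorithm~\ref{alg:sgd} with the parameters of Lemma~\ref{lem:reg}. With probability at least $0.9$,
\[
\norm{\bar\theta-\ts}_\Sigma\le Cs\sqrt{\kappa\sigma}.
\]
The running times are $O(Nd(L^6+\kappa L))$ and $O(NdL^6)$, respectively.
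\end{corollary}

\subsection{Stable Steps in the 1d Case}

The convergence analysis in \cite{bkg} uses $\alpha=1/\beta$, and its regression example uses exact weighted least squares. Both are stable, and neither choice withstands poisoned inputs, even in that example.

\begin{proposition}\label{prop:stable}
Let $d=1$. Suppose that a $\sigma$ fraction of the examples equal $(R,0)$ with $R\ge8/\sigma$, and that the others have $x_i=y_i\in\{\pm1\}$, so that $\ts=1$. Run Algorithm~\ref{alg:mr} with any $\eta_t\ge0$ and any stable steps. If $\sum_{t<T}\alpha_t\tau|z_t|\le1/(4R)$, then $|\theta_t|\le1/(2R)$ for all $t\le T$.

For $\tau=0$, the same bound holds in $\R^d$ with $R=\sqrt d$. Here the clean inputs are the points of $\{\pm1\}^d$, each labeled by its first coordinate, and the poisoned examples are $(\sqrt d\,e_1,0)$. Both conclusions also hold with exact weighted least squares in place of GD.
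\end{proposition}

Taking $\sigma=1/N$ shows that one example suffices in the 1d case. In the second instance all inputs have the same norm, and a fraction $8/\sqrt d$ suffices. The perturbation in \eqref{eq:par} meets the stated bound with high probability when $L$ is large. Hence Theorem~\ref{thm:mr} becomes false if each $\alpha_t$ is replaced by $\min\{\alpha_t,2/\norm{H_t}\}$.

\section{Conclusion}

For linear least squares, we showed that MR with a warm-up and a small perturbation does the work of a spectral filter in polylogarithmically many steps. Under \eqref{eq:model} and $\kappa\sigma\le c$, this yields error $O(s\sqrt{\kappa\sigma})$ from $O(d\log d/\sigma)$ samples, in nearly linear time when it is followed by clipped SGD. Our constants and logarithmic powers are large, and we have not tested the schedule experimentally. The proofs use a loss that is quadratic in the parameters. It remains open whether a similar result holds for cross entropy, or for networks whose features change during training.

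\appendix
\section{Proofs}\label{app}

\subsection{Relevant Facts}

For $w_i\ge0$, $H=\sum_iw_ix_ix_i^\top$ and scalars $\pi_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\|\sum_iw_i\pi_ix_i\Big\|^2\le\norm H\sum_iw_i\pi_i^2 .
\end{equation}
Put $w_{-1,i}=1/N$. Since $u\le e^u-1$, we have $\eta_tw_{t,i}\ell_i(\theta_t)\le w_{t-1,i}-w_{t,i}$. Summing over $t$ gives the budget
\begin{equation}\label{eq:budget}
\sum_t\eta_t\,w_{t,i}\,r_i(\theta_t)^2\le\frac2N .
\end{equation}
We also use the following standard results.
\begin{itemize}
\item \emph{Gaussian integration by parts.} If $Z\sim\mathcal N(m,\varsigma^2I)$, $v$ is a unit vector, and $F$ is bounded, smooth and Lipschitz, then $|\E\,\partial_vF(Z)|\le\sup|F|/\varsigma$.
\item \emph{Matrix Chernoff} \cite{tropp}. If $0\preceq X_i\preceq MI$ are independent $d\times d$ matrices and $\norm{\E\sum X_i}\le\mu$, then $\mathbb P(\norm{\sum X_i}\ge2\mu)\le d(e/4)^{\mu/M}$.
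\item \emph{Uniform convergence} \cite{vershynin}. Over a class of sets of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/N})$.
\item \emph{SGD.} Let $\Psi$ be convex, with unbiased stochastic gradients of second moment at most $G^2$. The average $\bar\theta$ of $n$ iterates with step size $\alpha'$, started at $\theta$, satisfies $\E\Psi(\bar\theta)-\Psi(u)\le\norm{\theta-u}^2/(2\alpha'n)+\alpha'G^2/2$ for every $u$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:growth}}

Write $w=w_0$, $H=H_0$ and $\lambda=\norm H$. A dot denotes the derivative with respect to $\theta_1$ in a unit direction $v$, so $\dot\theta_1=v$.

{\bf One example.} Drop the index $i$, and for $1\le t\le L$ define
\[
\rho_t=\sqrt{\eta_0}\,r(\theta_t),\quad \epsilon_t=e^{-\rho_t^2/2},\quad u_t=\prod_{j=1}^t\epsilon_j,\quad h_t=\ip{x,\dot\theta_t},\quad m_t=u_t\sum_{j=1}^t\rho_jh_j ,
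\]
with $m_0=0$. The weight at time $t$ is $wu_t$. We have $\dot u_t=-\sqrt{\eta_0}\,m_t$ and $m_t=\epsilon_tm_{t-1}+u_t\rho_th_t$. Hence the derivative of $u_tr(\theta_t)$ is $u_th_t-\rho_tm_t=h_t-f_t$, where
\[
f_t=q_th_t+n_t,\qquad q_t=1-u_t+u_t\rho_t^2,\qquad n_t=\epsilon_t\rho_tm_{t-1}.
\]
Note that $u_t\le\epsilon_t$ and $\epsilon_t\rho_t^2\le2(1-\epsilon_t)\le2(1-u_t)$. Moreover, $e^{-z/2}(z-1)\le\frac12$ and $ze^{-z}\le\frac12$ for $z\ge0$. Therefore
\begin{equation}\label{eq:q}
0\le q_t\le\min\{\tfrac32,\,3(1-u_t)\},\qquad n_t^2\le\min\{\tfrac12,\,2q_t\}\,m_{t-1}^2,\qquad m_t^2\le2m_{t-1}^2+2q_th_t^2 .
\end{equation}
It follows that
\begin{align*}
f_t^2-\tfrac74h_tf_t&=-q_t(\tfrac74-q_t)h_t^2+(2q_t-\tfrac74)h_tn_t+n_t^2\\
&\le-\tfrac14q_th_t^2+\tfrac74\sqrt{2q_t}\,|h_tm_{t-1}|+\tfrac12m_{t-1}^2
\ \le\ -\tfrac18q_th_t^2+\tfrac{51}4m_{t-1}^2 .
\end{align*}
We add $\frac{49}{64}h_t^2+\frac1{16}m_t^2$ and use the last bound in \eqref{eq:q}. Since $\frac{51}4+\frac18\le\frac{49}{64}\cdot17$, we get
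\begin{equation}\label{eq:one}
\big(\tfrac78h_t-f_t\big)^2+\tfrac1{16}m_t^2\le\tfrac{49}{64}\big(h_t^2+17m_{t-1}^2\big).
\end{equation}

{\bf All examples.} Differentiating the GD step gives
\begin{align}
\dot\theta_{t+1}&=(I-aH)\dot\theta_t+a\sum_iw_if_{t,i}x_i\label{eq:tangent}\\
&=\big(I-\tfrac a8H\big)\dot\theta_t-a\sum_iw_i\big(\tfrac78h_{t,i}-f_{t,i}\big)x_i .\notag
\end{align}
Define nonnegative numbers $U_t,M_t,Q_t$ by
\[
U_t^2=\frac1\lambda\sum_iw_i\big(\tfrac78h_{t,i}-f_{t,i}\big)^2,\qquad M_t^2=\frac1\lambda\sum_iw_im_{t,i}^2,\qquad Q_t^2=\|\dot\theta_t\|^2+17M_{t-1}^2 .
\]
Since $\sum_iw_ih_{t,i}^2\le\lambda\|\dot\theta_t\|^2$, inequality \eqref{eq:one} gives $U_t^2+\frac1{16}M_t^2\le\frac{49}{64}Q_t^2$. As $k\ge20$, we have $\norm{I-\frac a8H}\le\frac k8-1$ and $17\le k^2/16$. By \eqref{eq:cs}, $\|\dot\theta_{t+1}\|\le(\frac k8-1)Q_t+kU_t$. The triangle inequality in $\R^2$ now yields
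\[
Q_{t+1}\le\big(\tfrac k8-1\big)Q_t+\sqrt{k^2U_t^2+17M_t^2}\le\big(\tfrac k8-1\big)Q_t+\tfrac{7k}8Q_t=(k-1)Q_t .
\]
Since $Q_1=1$, we conclude that
\begin{equation}\label{eq:Q}
\|\dot\theta_t\|\le Q_t\le(k-1)^{t-1}
\end{equation}
for every $\theta_1$ and every direction $v$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

We keep the notation above, and differentiate along the eigenvector $v$. Let $\lambda_v$ be its eigenvalue, and put
\[
\mu=a\lambda_v-1,\qquad \psi_t=\ip{v,\dot\theta_t},\qquad X^2=\frac{v^\top(H_0-H_L)v}\lambda=\frac1\lambda\sum_iw_i(1-u_{L,i})\ip{v,x_i}^2 .
\]
Then $\mu\ge9$ and $\mu/(k-1)\ge1-\frac{10}{19L}$. By Bernoulli's inequality, $((k-1)/\mu)^t\le\frac{19}9$ for $t\le L$.

{\bf If the weights change little along $v$, the derivative is large.} By \eqref{eq:q},
\[
f_t^2\le q_t(3h_t^2+4m_{t-1}^2)\le3(1-u_L)(3h_t^2+4m_{t-1}^2).
\]
Also $\sum_iw_i(3h_{t,i}^2+4m_{t-1,i}^2)\le3\lambda Q_t^2$. We take the inner product of \eqref{eq:tangent} with $v$, and apply Cauchy--Schwarz and \eqref{eq:Q}:
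\[
|\psi_{t+1}+\mu\psi_t|\le3kXQ_t\le3k(k-1)^{t-1}X .
\]
Dividing by $\mu^t$ and summing, with $\psi_1=1$, gives
\begin{equation}\label{eq:psi}
\Big|\frac{\psi_{L+1}}{(-\mu)^L}-1\Big|\le\frac{3k}{k-1}\cdot\frac{19}9\,LX\le7LX .
\end{equation}

{\bf The derivative is small on average.} Let $F=-a\sum_{t=1}^L\ip{v,g_t}$, viewed as a function of $\theta_1$ for fixed $z_1,\dots,z_L$. Then $\psi_{L+1}=1+\dot F$. By \eqref{eq:cs},
\[
\norm{g_t}^2\le\lambda\sum_iw_iu_{t,i}^2\,r_i(\theta_t)^2\le\frac\lambda{\eta_0}\le\frac\beta{\eta_0},
\]
because $u_t^2\rho_t^2\le1$ and $\sum_iw_i\le1$. Thus $|F|\le aL\sqrt{\beta/\eta_0}$. The function $F$ is smooth, and it is Lipschitz by Lemma~\ref{lem:growth}. The vector $\theta_1$ is Gaussian with covariance $(a\tau)^2I$, and is independent of $z_1,\dots,z_L$. Integration by parts and \eqref{eq:L} give
\[
|\E\psi_{L+1}|\le1+L\sqrt{\frac\beta{\eta_0\tau^2}}\le1+L\,8^{L/2}\le\frac{9^L}2\le\frac{\mu^L}2 .
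\]
Taking expectations in \eqref{eq:psi}, we get $7L\,\E X\ge\frac12$. Hence $\E X^2\ge1/(196L^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $p=2L^2$. For $0\preceq B\preceq A$ we have $\tr B^p\le\tr(A^{p-1}B)$ \cite{jlt}. Indeed, if $b_j,v_j$ are the eigenvalues and eigenvectors of $B$, then Jensen's inequality gives $v_j^\top A^{p-1}v_j\ge(v_j^\top Av_j)^{p-1}\ge b_j^{p-1}$.

Consider a window with $k\ge20$, and now let $\lambda_j,v_j$ be the eigenvalues and eigenvectors of $H_0$. The trace inequality gives
\[
\tr H_L^p\le\tr H_0^p-\sum_j\lambda_j^{p-1}\,v_j^\top(H_0-H_L)v_j ,
\]
and every term in the sum is nonnegative. The eigenvalues below $(1-\frac1{2L})\norm{H_0}$ contribute at most $de^{-L}\norm{H_0}^p\le\frac12\tr H_0^p$ to $\tr H_0^p$. Applying Lemma~\ref{lem:window} to the others yields
\begin{equation}\label{eq:pot}
\E\tr H_L^p\le\Big(1-\frac1{392L^2}\Big)\tr H_0^p .
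\end{equation}

Take a stage with step size $a$ that starts with $a\norm H\le40$, and divide it into $800L^4$ windows. Let $\Phi$ equal $\tr H^p$ when $a\norm H>20$, and $0$ otherwise. Since $H$ is decreasing, $\Phi$ stays at zero once it vanishes. By \eqref{eq:pot}, each window therefore multiplies $\E\Phi$ by at most $1-1/(392L^2)$. Initially $\Phi\le d(40/a)^p$, and a nonzero $\Phi$ exceeds $(20/a)^p$. By Markov's inequality, the stage ends with $a\norm H>20$ with probability at most
\[
d\,2^pe^{-2L^2}\le\delta\,2^{L-1}(4/e^2)^{L^2}\le\delta/L .
\]
Otherwise the doubled step size satisfies $2a\norm H\le40$, which is the hypothesis for the next stage.

The first stage starts with $\alpha_0\norm{H_0}\le2^{-L}\alpha\beta\le1$. A union bound covers the $L$ stages. Monotonicity of $H_t$ extends the bound to the times inside each stage and to all $t\ge T_0$. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}\label{app:safe}

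We use the notation
\begin{gather*}
\Delta_t=\theta_t-\ts,\qquad E_t=\sum_{j\le t}\eta_j,\qquad P_t=\sum_{j\le t}\eta_j\norm{\Delta_j}_\Sigma^2,\qquad \zeta_t=\tau\norm{z_t}_{\Sigma^{-1}},\\
\tilde g_t=g_t+\tau z_t,\qquad H_t^{cl}=\sum_{\Icl}w_{t,i}x_ix_i^\top,\qquad B_t=\sum_{\Icr}w_{t,i}r_i(\theta_t)^2 .
\end{gather*}
Recall that $\sigma\ge1/N$, so $\kappa\le N$. The choice \eqref{eq:par} implies \eqref{eq:L} with $\delta=0.01$. It also implies
\[
\eta_0(T_0+1)(Y^2+s^2)\le\sigma,\qquad \E\sum_{t\le T}\eta_t\zeta_t^2\le2^{-L}\kappa d\le\sigma/100 .
\]
In particular, $T\ge T_0$. By Theorem~\ref{thm:stab}, Markov's inequality and \eqref{eq:budget}, the following hold with probability at least $0.98$:
\begin{equation}\label{eq:event}
\alpha_t\norm{H_t}\le40\ \text{ for all }t,\qquad \sum_{t\le T}\eta_t\zeta_t^2\le\sigma,\qquad \sum_{t\le T}\eta_tB_t\le2\sigma .
\end{equation}
We work on this event. It already gives $\norm{H_{T_0}}\le160\Lambda$.

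{\bf Two observations.} By $1-e^{-u}\le u$ and (R1),
\begin{equation}\label{eq:mass}
\sum_{\Icl}\Big(\frac1N-w_{t,i}\Big)\le\frac1{2N}\sum_{\Icl}\sum_{j\le t}\eta_j\big(\ip{x_i,\Delta_j}-\xi_i\big)^2\le P_t+s^2E_t .
\end{equation}
Call a time $t$ \emph{good} if $P_t+s^2E_t\le\nu$. At a good time, the indices in (R2) keep total weight at least $\nu$. Hence $\nu^3\Sigma\preceq H_t^{cl}\preceq\Sigma$.

Next, suppose that a point $u$ and numbers $A,\Gamma$ satisfy
\begin{equation}\label{eq:cond}
2\ip{\tilde g_t,\theta_t-u}\ge A-\Gamma,\qquad \alpha_t\norm{\tilde g_t}^2\le A/2+\Gamma .
\end{equation}
Expanding the square in the GD step gives
\begin{equation}\label{eq:step}
\frac{\norm{\theta_{t+1}-u}^2}{\alpha_t}\le\frac{\norm{\theta_t-u}^2}{\alpha_t}-\frac A2+2\Gamma .
\end{equation}

{\bf The warm-up.} By (R1) and (R2),
\begin{equation}\label{eq:star}
\norm{\ts}_\Sigma^2\le\frac1{\nu^3N}\sum_{\Icl}(y_i-\xi_i)^2\le C(Y^2+s^2).
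\end{equation}
Thus $\eta_0(T_0+1)\norm{\ts}_\Sigma^2\le C\sigma$, and time $0$ is good.

Let $t<T_0$ be good. We verify \eqref{eq:cond} with $u=0$ and $A=\theta_t^\top H_t^{cl}\theta_t$. Since $2(z-y)z\ge\frac32z^2-2y^2$, we have $2\ip{g_t,\theta_t}\ge\frac32A-2Y^2$. Also,
\[
2|\ip{\tau z_t,\theta_t}|\le2\zeta_t\norm{\theta_t}_\Sigma\le A/2+C\zeta_t^2 .
\]
For the second condition, write $g_t=H_t^{cl}\theta_t+\sum_iw_{t,i}\pi_ix_i$, where $\pi_i=-y_i$ on $\Icl$ and $\pi_i=r_i(\theta_t)$ on $\Icr$. Using $\alpha_t\Lambda\le\frac14$, \eqref{eq:cs} and \eqref{eq:event}, we get
\[
\alpha_t\norm{\tilde g_t}^2\le2\alpha_t\Lambda A+4\alpha_t\norm{H_t}(Y^2+B_t)+4\alpha_t\Lambda\zeta_t^2\le\frac A2+160(Y^2+B_t)+\zeta_t^2 .
\]
So \eqref{eq:cond} holds with $\Gamma=C(Y^2+B_t+\zeta_t^2)$.

Suppose that $n\le T_0$ and that all $t<n$ are good. Since $\alpha_t$ is nondecreasing and $\theta_0=0$, summing \eqref{eq:step} and using \eqref{eq:event} gives
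\begin{equation}\label{eq:sumwarm}
\frac{\eta_0\norm{\theta_n}^2}{\alpha_n}+\frac{\nu^3}2\sum_{t<n}\eta_0\norm{\theta_t}_\Sigma^2\le C\sigma .
\end{equation}
We have $\norm{\theta_n}_\Sigma^2\le\norm{\theta_n}^2/\alpha_n$. Together with \eqref{eq:star}, this gives $P_n\le C\sigma$. Since $s^2E_n\le\sigma$, time $n$ is good when $\sigma\le c$. By induction, all $t\le T_0$ are good, and \eqref{eq:mass} proves the lemma. For later use, \eqref{eq:star} and \eqref{eq:sumwarm} also give
\begin{equation}\label{eq:handover}
P_{T_0}\le C\sigma,\qquad \eta_0\norm{\Delta_{T_0}}^2/\alpha\le C\kappa\sigma .
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:mr}}

We continue on the event \eqref{eq:event}. A continuous nonincreasing function $\phi:[0,\infty)\to[0,1]$ is a mixture, of total mass at most one, of indicators of intervals $[0,u]$ with $u\le\infty$. Hence (R3) implies
\begin{equation}\label{eq:phi}
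\Big\|\frac1N\sum_{\Icl}\phi(|\xi_i|)\,\xi_ix_i\Big\|_{\Sigma^{-1}}\le s\sqrt\sigma .
\end{equation}

Let $t\ge T_0$ be good, and write $\tilde g_t=H_t^{cl}\Delta_t+\omega_t$, where
\[
\omega_t=-\sum_{\Icl}w_{t,i}\xi_ix_i+\sum_{\Icr}w_{t,i}r_i(\theta_t)x_i+\tau z_t .
\]
To bound the first sum, we compare each weight with the weight that $\ts$ would have produced. The function $z\mapsto e^{-\norm z^2/2}$ is $1$-Lipschitz. Applying it to the vectors $(\sqrt{\eta_j}\,r_i(\theta_j))_{j\le t}$ and $(-\sqrt{\eta_j}\,\xi_i)_{j\le t}$ gives
\[
\frac1N\sum_{\Icl}\big(Nw_{t,i}-e^{-E_t\xi_i^2/2}\big)^2\le\frac1N\sum_{\Icl}\sum_{j\le t}\eta_j\ip{x_i,\Delta_j}^2\le P_t .
\]
By Cauchy--Schwarz, (R1) and \eqref{eq:phi}, the first sum has $\Sigma^{-1}$-norm at most $s\sqrt{P_t}+s\sqrt\sigma$. By \eqref{eq:cs}, the second has squared $\Sigma^{-1}$-norm at most $\frac\kappa\Lambda\norm{H_t}B_t\le160\kappa B_t$. Therefore
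\[
\norm{\omega_t}_{\Sigma^{-1}}^2\le C\big(s^2(\sigma+P_t)+\kappa B_t+\zeta_t^2\big).
\]

Take $u=\ts$ and $A=\Delta_t^\top H_t^{cl}\Delta_t\ge\nu^3\norm{\Delta_t}_\Sigma^2$. Then
\[
2\ip{\tilde g_t,\Delta_t}\ge A-\nu^{-3}\norm{\omega_t}_{\Sigma^{-1}}^2,\qquad \alpha\norm{\tilde g_t}^2\le\tfrac12A+\tfrac12\norm{\omega_t}_{\Sigma^{-1}}^2 ,
\]
so \eqref{eq:cond} holds. With $V_t=\norm{\Delta_t}^2/\alpha$ we have $A\ge4\gamma V_t$, and \eqref{eq:step} gives
\[
V_{t+1}\le(1-\gamma)V_t-\tfrac{\nu^3}4\norm{\Delta_t}_\Sigma^2+C\norm{\omega_t}_{\Sigma^{-1}}^2 .
\]

Suppose that $T_0<n\le T$ and that all $t<n$ are good. We multiply by $\eta_t$ and sum over $T_0\le t<n$. The sum telescopes because $(1-\gamma)\eta_{t+1}\le\eta_t$. By \eqref{eq:event} and \eqref{eq:handover},
\[
\eta_{n-1}V_n+\frac{\nu^3}4\sum_{t=T_0}^{n-1}\eta_t\norm{\Delta_t}_\Sigma^2\le C\kappa\sigma+Cs^2E_TP_{n-1}.
\]
Since $\eta_n\norm{\Delta_n}_\Sigma^2\le\eta_{n-1}V_n$, we obtain $P_n\le C_1\kappa\sigma+C_1s^2E_TP_n$. Here $C_1$ does not depend on the choice of $c\le1$. Choose $c$ so that $C_1c\le\frac12$ and $(2C_1+1)c\le\nu$. Then $P_n\le2C_1\kappa\sigma$, and time $n$ is good. By induction, $P_T\le C\kappa\sigma$.

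The stopping rule gives $E_T\ge c/(3s^2)$, since $E_{T+1}\le3E_T$. By convexity,
\[
\norm{\bar\theta-\ts}_\Sigma^2\le P_T/E_T\le Cs^2\kappa\sigma .
\]
Finally, $(1+\gamma)^{T-T_0}\eta_0\le1/s^2$ gives $T-T_0\le C\kappa L$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

Condition on the conclusion of Lemma~\ref{lem:safe}. Fix a round, with clipping level $b\ge3s/\sqrt\nu$. Let $\Upsilon$ be the Huber function, defined by $\Upsilon(0)=0$ and $\Upsilon'=\clip_b$. The round runs SGD on the convex function $\Psi(\theta)=\sum_iw_i\Upsilon(r_i(\theta))$.

{\bf Growth of $\Psi$.} Let $D=\norm\Delta_\Sigma$. We bound three contributions to $\Psi(\ts+\Delta)-\Psi(\ts)$.
\begin{itemize}
\item Since $\Upsilon$ is $b$-Lipschitz, the corrupted terms change by at most
\[
b\sum_{\Icr}w_i|\ip{x_i,\Delta}|\le b\sqrt{160\sigma\Lambda}\,\norm\Delta\le bD\sqrt{160\kappa\sigma}.
\]
\item The first-order change in the clean terms is $-\sum_{\Icl}w_i\clip_b(\xi_i)\ip{x_i,\Delta}$. With $1/N$ in place of $w_i$, its absolute value is at most $sD\sqrt\sigma$ by \eqref{eq:phi}. This replacement costs at most $bD\sqrt{C\sigma}$, by Cauchy--Schwarz, (R1) and Lemma~\ref{lem:safe}.
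\item The remainder of each clean term is nonnegative. If $|\xi_i|\le b/2$, it is at least $\frac12w_i\min\{z^2,b|z|/2\}$, where $z=\ip{x_i,\Delta}$. At most $\nu N/2$ clean indices have $|\xi_i|>b/2$, and the lost clean weight is at most $\nu/2$. By (R2), the remainders sum to at least $\frac{\nu^3}4\min\{D^2,bD\}$.
\end{itemize}
Since $\kappa\sigma\le c$, considering $D\le b$ and $D>b$ separately gives
\begin{equation}\label{eq:huber}
\Psi(\ts+\Delta)-\Psi(\ts)\ge\tfrac{\nu^3}8\min\{D^2,bD\}-C\kappa\sigma b^2 .
\end{equation}
In particular, $\Psi$ has a minimizer $\hat\theta$, and $\|\hat\theta-\ts\|_\Sigma^2\le C\kappa\sigma b^2$.

{\bf One round.} Let $D$ and $D_+$ be the $\Sigma$-distances to $\ts$ before and after the round, and let $\theta_+$ be its result. The stochastic gradients have second moment at most $b^2\tr H_{T_0}\le160\Lambda db^2$. The SGD bound with $u=\hat\theta$, together with $d/N\le\sigma$, gives
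\[
\E\Psi(\theta_+)-\Psi(\hat\theta)\le\frac CK\big(D^2+\kappa\sigma b^2\big).
\]
We apply Markov's inequality and \eqref{eq:huber}, taking $K/L$ to be a large enough constant. With probability at least $1-1/(200L)$,
\[
\min\{D_+^2,\,bD_+\}\le D^2/16+C\kappa\sigma b^2 .
\]
If $D\le b$, the right side is at most $b^2/4$. Then $D_+\le b/2$, and the minimum equals $D_+^2$.

{\bf All rounds.} With probability at least $0.99$, this bound holds in all $2L$ rounds. The first round has $D=\norm{\ts}_\Sigma\le b$ by \eqref{eq:star}. Since $b$ at most halves between rounds, $D\le b$ holds throughout. In the last $L$ rounds $b=3s/\sqrt\nu$, so the final error satisfies
\[
\norm{\bar\theta-\ts}_\Sigma^2\le(16^{-L}+C\kappa\sigma)b^2\le Cs^2\kappa\sigma .
\]
The warm-up costs $O(NdL^6)$ operations, and the rounds cost $O(NdL^3)$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

After a change of variables, we may assume that $\Sigma=I$ and $s=1$. In the original sample, let
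\[
J=\{i:(1+\xi_i^2)\norm{x_i}^2\le2d/\sigma\}.
\]
By Markov's inequality, $\mathbb P(i\notin J)\le\sigma$. Each of the following five events has probability at least $0.99$.
\begin{enumerate}
\item $|J|\ge(1-2\sigma)N$. This follows from Chebyshev's inequality, since $\sigma N\ge C$.
\item $\frac1N\sum_J(1+\xi_i^2)x_ix_i^\top\preceq4I$. This is matrix Chernoff with $\mu=2N$ and $M=2d/\sigma$.
\item $\frac1N\sum_i\xi_i^2\le100$, by Markov's inequality.
\item For every unit $v$, at least $3\nu N/4$ indices have $|\ip{x_i,v}|\ge\nu$. This follows from uniform convergence, since these sets form a class of VC dimension $O(d)$.
\item $\sup_u\norm{\frac1N\sum_iZ_i(u)}\le C\sqrt\sigma$, where $Z_i(u)=\xi_ix_i\mathbf 1\{i\in J,\ |\xi_i|\le u\}$.
\end{enumerate}
To prove the last claim, note that $\E[\xi x\mathbf 1\{|\xi|\le u\}]=0$ by \eqref{eq:model}. Cauchy--Schwarz then gives $\norm{\E Z_i(u)}\le\sqrt{\mathbb P(i\notin J)}\le\sqrt\sigma$. For the centered sum, symmetrize with random signs and condition on the sample. If the indices are ordered by $|\xi_i|$, the signed sums are partial sums of a martingale. Doob's $L^2$ inequality gives
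\[
\E\sup_u\Big\|\frac1N\sum_i\big(Z_i(u)-\E Z_i(u)\big)\Big\|\le4\sqrt{\frac{\E\,\xi^2\norm x^2}N}\le4\sqrt{d/N}\le4\sqrt\sigma ,
\]
and Markov's inequality completes the claim.

Let $\Icl$ be $J$ without the replaced indices. Event 1 gives $|\Icl|\ge(1-3\sigma)N$. Events 2 and 3 give (R1). Event 4 gives (R2) when $3\sigma\le\nu/4$. By Cauchy--Schwarz and event 2, deleting $\sigma N$ indices changes the averages in event 5 by at most $2\sqrt\sigma$. This gives (R3). \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

All clean examples have loss $\frac12(1-\theta)^2$, and all poisoned ones have loss $\frac12R^2\theta^2$. Let $W_t^{cl}$ and $W_t^{cr}$ be the total weights of the two groups. The weighted least squares solution is
\[
m_t=\frac{W_t^{cl}}{W_t^{cl}+R^2W_t^{cr}}.
\]
Suppose that $|\theta_j|\le1/(2R)$ for all $j\le t$, which is true for $t=0$. At each of these points the poisoned loss is at most $\frac18$ and the clean loss is at least $\frac18$. Hence
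\[
0\le m_t\le\dots\le m_0\le\frac1{\sigma R^2}\le\frac1{8R}.
\]
A stable step satisfies $|\theta_{j+1}-m_j|\le|\theta_j-m_j|+\alpha_j\tau|z_j|$. Summing over $j\le t$, and using $\theta_0=0$ and the monotonicity of $m_j$, gives
\[
|\theta_{t+1}-m_t|\le m_0+(m_0-m_t)+\frac1{4R}.
\]
Thus $|\theta_{t+1}|\le2m_0+1/(4R)\le1/(2R)$, which completes the induction. Exact least squares sets $\theta_{t+1}=m_t$ and obeys the same bound.

In the $d$-dimensional instance, all clean examples have the same loss at any multiple of $e_1$. Their second moment matrix is the identity. By induction, the clean weights remain equal and the iterates remain multiples of $e_1$. The first coordinate then follows the 1d dynamics with $R=\sqrt d$. \qed

\end{document}
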